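# DIMENSION-FREE BIAS CORRECTION FOR MULTIVARIATE PILE-UP DATA: A SHARP CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pile-up model is studied in dimension $d$: each observation is the componentwise maximum, or minimum, of a hidden number $N$ of independent vectors with unknown law $F$. The generating function $H$ of $N$ is known, and $N$ has an exponential moment. On the real line, $\mathbb P(N=1)>0$ is enough to correct the bias. In high dimension, the answer is shown to depend on the complex zeros of $H'$. The probability of any prescribed event can be estimated at rate $n^{-1/2}$, with a constant free of $d$, $F$ and the event, if and only if $H'$ has no zero in the closed unit disc. This covers Poisson counts of every intensity. The rate is then attained by a weighted estimator computable in polynomial time, which also yields density estimators with dimension-free constants. If the smallest zero of $H'$ has modulus $\rho<1$, the best error that can be guaranteed in all dimensions tends to exactly $(1-\rho)/2$, and any smaller error requires a sample size exponential in $d$.

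**Keywords.** Biased data. Componentwise maxima. Density estimation. High dimension. Minimax risk. Pile-up model. Weighted estimators.

## 1. Introduction

Many experiments record only the most extreme of several simultaneous signals, so that the data do not follow the law of one signal. Here the signals are vectors. Let $Y_1,Y_2,\dots$ be i.i.d. in $\mathbb R^d$ with law $F$, and let $N\ge1$ be an independent integer with known generating function $H(z)=\mathbb E[z^N]$. Only the componentwise maximum $Z=Y_1\vee\dots\vee Y_N$ is recorded. The distribution functions of $Z$ and $Y_1$ satisfy
$$G(x)=H(F(x)),\qquad x\in\mathbb R^d. \tag{1}$$
The problem is to recover $F$ from $n$ independent copies $Z_1,\dots,Z_n$ of $Z$. Componentwise minima are covered by a change of sign.

For $d=1$ this is the pile-up model of fluorescence lifetime measurements. Comte and Rebafka (2016) correct the bias by attaching weights to the order statistics. Their main assumption, a lower bound on the derivative of the link, reads $\mathbb P(N=1)>0$ in this model. Under it, their risk bounds are those of direct data, up to constants depending on the link. Related univariate work includes Comte and Rebafka (2012), Navarro et al. (2015) and, on inverting randomly stopped extremes, Valero and Ginebra (2024).

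For $d>1$ an observation is in general none of the $Y_i$, since its coordinates may come from different vectors. An example is the list of the largest losses in $d$ lines of business over a random number of events. Another is a blood sample containing a random number of parasite clones, where only the presence of each allele is seen (Hill and Babiker, 1995). Marshall and Olkin (1997) use such extremes to build parametric families, and Hashorva et al. (2021) study their extremal dependence. We know of no nonparametric analysis of the role of the dimension in (1).

A value $F(x)$ of the distribution function is easy to estimate by inverting $H$. The mass of a box, however, is an alternating sum of $2^d$ such values, and density estimation requires integrals of general functions. We address three questions.

1. **Can the bias be corrected at a cost that does not grow with $d$?** Assume that $N$ has an exponential moment. We show that a dimension-free rate $n^{-1/2}$ holds for every bounded linear functional of $F$ if and only if $H'$ has no *complex* zero with $|z|\le1$.
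2. **Which estimator achieves this?** The direct extension of the univariate weighted estimator fails in high dimension for Poisson counts with intensity at least $\pi$. We construct an estimator that works under the optimal condition. It puts signed weights on maxima of $O(\log n)$ observations.
3. **What is lost otherwise?** If the smallest zero of $H'$ has modulus $\rho<1$, every accuracy above $(1-\rho)/2$ is attainable with a sample size free of $d$. Every accuracy below this value requires exponentially many observations.

Several ideas are borrowed. Reversing a power series of measures, or solving the equation recursively along an order, is standard for random sums (Buchmann and Grübel, 2003; Bøgsted and Pitts, 2010). The algebra of measures under maxima goes back to Hewitt and Zuckerman (1957). That an inverse may have a large norm although the spectrum stays away from zero is the theme of Nikolski (1999). Complex analysis also governs dimension-free rates in population recovery, a linear problem in which coordinates are corrupted independently (Moitra and Saks, 2013; Polyanskiy et al., 2017).

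Section 2 describes the model and gives examples. The estimators and their risk bounds are in Section 3. Section 4 determines the limit of the minimax risk, and Section 5 concludes. All proofs are in Section 6.

## 2. Model and assumptions

### 2.1. Notations

Let $E=[-\infty,\infty)^d$. The symbols $x\le y$ and $x\vee y$ are understood componentwise. The lexicographic order is denoted by $\preceq$. It is a total order, and $x\le y$ implies $x\preceq y$.

Let $\mathcal M$ be the space of complex Borel measures on $E$, with norm $\|\mu\|=|\mu|(E)$. We write $\langle\mu,\psi\rangle=\int\psi\,d\mu$, and $\mu(x)=\mu(\{y:y\le x\})$ for the distribution function, which determines $\mu$. The product $\mu\cdot\nu$ is the image of $\mu\otimes\nu$ under $(x,y)\mapsto x\vee y$. Thus
$$(\mu\cdot\nu)(x)=\mu(x)\nu(x),\qquad \|\mu\cdot\nu\|\le\|\mu\|\|\nu\| .$$
This makes $\mathcal M$ a commutative Banach algebra, whose unit is the Dirac mass at $(-\infty,\dots,-\infty)$. Powers of measures always refer to this product.

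For $D=\{y:y\preceq x\}$, let $\mu_D$ be the restriction of $\mu$ to $D$. If $y\vee y'\in D$, then $y,y'\in D$. Hence
$$(\mu\cdot\nu)_D=(\mu_D\cdot\nu_D)_D. \tag{2}$$
The measures carried by $D$ therefore form a Banach algebra $\mathcal M_D$ for the product $(\mu\cdot\nu)_D$, and restriction is a contractive homomorphism that preserves the unit.

Constants $c,C>0$ may change from line to line. They depend on the law of $N$, and on an accuracy $\varepsilon$ when there is one. They never depend on $n$, $d$ or $F$.

### 2.2. Model and assumptions

Put $p_k=\mathbb P(N=k)$. Throughout the paper we assume that
$$\mathbb E[s^N]<\infty\quad\text{for some }s>1. \tag{A}$$
No condition is imposed on $F$, which may have atoms. Equation (1) says that $G=\sum_{k\ge1}p_kF^k=H(F)$ in $\mathcal M$. Define
$$\rho=\min\big(\{1\}\cup\{|z|:z\in\mathbb C,\ |z|\le1,\ H'(z)=0\}\big).$$
The link is called

- *regular* if $H'$ has no zero in the closed unit disc,
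- *critical* if it is not regular and $\rho=1$,
- *singular* if $\rho<1$.

Note that $\rho>0$ if and only if $p_1>0$. The difficulty of the problem is measured by
$$R(n,d)=\sup_{A}\ \inf_{T}\ \sup_F\ \mathbb E\,|T(Z_1,\dots,Z_n)-F(A)| ,$$
where $A$ ranges over the Borel subsets of $\mathbb R^d$ and $T$ over possibly randomized estimators. With direct data, $R(n,d)\le1/(2\sqrt n)$ for every $d$.

### 2.3. Examples

For a Poisson count with intensity $\lambda$, conditioned to be positive, $H'(z)$ is proportional to $e^{\lambda z}$. The link is regular for every $\lambda$. The same holds for geometric and zero-truncated negative binomial counts.

For a zero-truncated binomial count with parameters $k\ge2$ and $q$, the only zero of $H'$ is $-(1-q)/q$. The link is regular for $q<1/2$, critical for $q=1/2$ and singular for $q>1/2$.

The proportion $p_1$ of undistorted observations does not decide the matter. If $N$ is uniform on $\{1,2\}$, then $p_1=1/2$ and the link is singular, with $\rho=1/2$. For a Poisson count with $\lambda=10$, we have $p_1<0.0005$ and the link is regular.

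## 3. Estimators: definition and risk bounds

### 3.1. Direct inversion of the link

Let $\hat G_n$ be the empirical measure, and let $\tilde F_n$ be the signed measure with distribution function $H^{-1}(\hat G_n(x))$. For $d=1$, it gives the $i$-th order statistic the weight $H^{-1}(i/n)-H^{-1}((i-1)/n)$. Comte and Rebafka (2016) use the first-order approximation of this weight.

**Proposition 3.1.**

*(i) If $p_1>0$, then $R(n,d)\le C^d/\sqrt n$.*

*(ii) Let $N$ be zero-truncated Poisson with $\lambda\ge\pi$, and let $F$ be uniform on $[0,1]^d$. Then, for every $n$,*
$$\liminf_{d\to\infty}\ \sup_A|\mathbb E\tilde F_n(A)-F(A)|\ge\frac{\pi}{2\lambda}.$$

The obstacle in (ii) is that $H$ is not one-to-one on the unit disc. No single polynomial in $G$ can then approximate $F$ in all dimensions. We therefore invert $H$ locally and move the point of inversion in small steps.

### 3.2. Estimation strategy

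Call $s>0$ *admissible* if $H$ is holomorphic and $H'\ne0$ on a neighbourhood of $\{|z|\le s\}$. Every $s\in(0,\rho)$ is admissible. For a regular link, some $s>1$ is admissible.

**Lemma 3.1.** *Let $s$ be admissible. There exist $r_0\in(0,1)$, $C_1>1$ and real polynomials $P_K$ in two variables, $K\ge1$, with the following properties. Each $P_K$ has no constant term and has degree at most $C_1K$, and the absolute values of its coefficients sum to at most $C_1^K$. In any commutative Banach algebra with a unit of norm one, the conditions*
$$\|X^*\|\le s,\qquad\|X-X^*\|\le r_0,\qquad\|\Gamma-H(X^*)\|\le r_0$$
*imply*
$$\|P_K(X,\Gamma)-X^*\|\le C_1\big(2^{-K}+\|\Gamma-H(X^*)\|\big). \tag{3}$$

Fix an admissible $s$ and $\eta\in(0,r_0/7]$. Set $J=\lceil8/(p_1\eta)\rceil$. Choose $K_0$ with $C_12^{-K_0}\le\eta/2$, and a real polynomial $Q$ with $|Q-H^{-1}|\le\eta$ on $[0,1]$. None of these choices depends on $d$. The estimator is built in three steps. For $n$ below a fixed threshold, it is set to zero.

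*Step 1: cut points.* Sort the first $n_1=\lceil\sqrt n\rceil$ observations lexicographically. For $1\le j<J$, let $x_j$ be the one with rank $\lfloor j(n_1+1)/J\rfloor$, and set $D_j=\{y:y\preceq x_j\}$. Put $D_0=\{(-\infty,\dots,-\infty)\}$ and $D_J=E$.

*Step 2: successive inversions.* For $\Gamma\in\mathcal M$, set $X_0=0$ and, for $1\le j<J$,
$$\Psi_j=X_{j-1}+\big[Q(\Gamma(x_j))-X_{j-1}(x_j)\big]\delta_{x_j},\qquad X_j=\big(P_{K_0}(\Psi_j,\Gamma)\big)_{D_j}. \tag{4}$$
Finally, set
$$\Psi_J=X_{J-1},\qquad \Phi(\Gamma)=P_K(\Psi_J,\Gamma),\qquad K=\lceil\log_2n\rceil .$$
When $\Gamma=G$, the measure $\Psi_j$ is a rough approximation of $F_{D_j}$, and $X_j$ is an improved one. The bracket in (4) accounts for a possible atom at $x_j$.

*Step 3: weights.* The empirical measure need not be close to $G$ in norm, so we estimate $\Phi(G)$ without bias instead of plugging it in. A *monomial of order $k$* is a map
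$$T(\Gamma)=\int\chi(z)\,\delta_{y(z)}\,\Gamma^{\otimes k}(dz),$$
where $\chi:E^k\to\{0,1\}$ and $y:E^k\to E$ are Borel. A *polynomial map* is a finite real combination $\sum_ac_aT_a$. Its order is the largest order of the $T_a$, and its *size* is $\sum_a|c_a|$.

Products add orders and multiply sizes. Restriction and the operation $\mu\mapsto\mu(x)\delta_x$ send monomials to monomials of the same order. Hence the $\Psi_j$ are polynomial maps of order and size at most $C$, with at most $C$ terms. The map $\Phi$ has order at most $C\log n$ and size $S\le n^C$.

In each monomial of $\Phi$, replace the integral by the average of $\chi\,\delta_y$ over all ordered $k$-tuples of distinct indices among the last $n_2=n-n_1$ observations. This gives a signed measure $\hat\Phi$ whose conditional mean, given the cut points, is $\Phi(G)$.

To limit the computation, draw $a$ with probability $|c_a|/S$ and a tuple uniformly at random, and form $S\,\mathrm{sign}(c_a)\chi_a\delta_{y_a}$. The estimator $\hat F_n$ is the average of $\lceil n^2S^2\rceil$ independent draws. One draw amounts to choosing a term of $P_K$ and then $O(\log n)$ terms of $\Psi_J$. Thus $\hat F_n$ is computed in $O(dn^C)$ operations.

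### 3.3. Risk of the weighted estimator

For a regular link, take an admissible $s>1$ and $\eta=r_0/7$. Write
$$\frac1{H'(z)}=\sum_{k\ge0}b_kz^k,\qquad\kappa=\sum_{k\ge0}|b_k|<\infty,\qquad w_F=\sum_{k\ge0}b_kF^k .$$
The distribution function of $w_F$ is $1/H'(F(x))$, which is the univariate weight function. Let $\hat G$ be the empirical measure of the last $n_2$ observations.

**Theorem 3.1.** *Assume (A) and let $H$ be regular. Let $n\ge3$, $d\ge1$, and let $F$ be any law on $\mathbb R^d$. Let $\psi$ be a Borel map from $\mathbb R^d$ into the unit ball of a separable real Hilbert space. Then*
$$\mathbb E\big\|\langle\hat F_n-F-(\hat G-G)\cdot w_F,\psi\rangle\big\|^2\le\frac C{n^2}, \tag{5}$$
*and consequently*
$$\Big(\mathbb E\|\langle\hat F_n-F,\psi\rangle\|^2\Big)^{1/2}\le\frac\kappa{\sqrt n}+\frac Cn. \tag{6}$$

For Poisson counts, $\kappa=e^\lambda(e^\lambda-1)/\lambda$.

### 3.4. Density estimators

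**Corollary 3.1.** *Assume (A), let $H$ be regular and let $F$ have a density $f$. In (i) and (ii), assume that $f\in\mathbb L^2(\mathbb R^d)$.*

*(i) Let $\mathcal K\in\mathbb L^2(\mathbb R^d)$ be a kernel, and let $\mathcal K_h$ be its rescaling with bandwidths $h_1,\dots,h_d$. Then*
$$\mathbb E\|\mathcal K_h*\hat F_n-f\|_2^2\le2\|\mathcal K_h*f-f\|_2^2+\frac{C\|\mathcal K\|_2^2}{nh_1\cdots h_d}.$$

*(ii) Let $\varphi_1,\dots,\varphi_m$ be orthonormal, and let $f_m$ be the projection of $f$ on their span. Then $\hat f_m=\sum_j\langle\hat F_n,\varphi_j\rangle\varphi_j$ satisfies*
$$\mathbb E\|\hat f_m-f\|_2^2\le\|f_m-f\|_2^2+\frac Cn\Big\|\sum_j\varphi_j^2\Big\|_\infty .$$

*(iii) Given densities $g_1,\dots,g_M$, with $M\ge2$, and $\delta\in(0,1)$, one can select $\hat\imath$ such that, with probability at least $1-\delta$,*
$$\|g_{\hat\imath}-f\|_1\le3\min_i\|g_i-f\|_1+C\sqrt{\frac{\log(M/\delta)}n}.$$

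Parts (i) and (ii) carry the integrated risk bounds of Comte and Rebafka (2016) to every dimension, with a constant free of $d$. Part (iii) is the oracle inequality known for direct data (Yatracos, 1985; Devroye and Lugosi, 2001). The candidates may be computed from an independent subsample.

## 4. Minimax risk in high dimension

For a nonregular link, the recursion (4) still works while the mass recovered so far stays below $\rho$. Stopping there gives the following bound.

**Theorem 4.1.** *Assume (A). For every $\varepsilon>0$ there is $C$ such that, for all $n$ and $d$,*
$$R(n,d)\le\frac{1-\rho}2+\varepsilon+\frac Cn .$$

The remaining mass $1-\rho$ can be hidden from every estimator.

**Theorem 4.2.** *Assume (A).*

*(i) Let $H$ be singular and $\varepsilon>0$. There are $c>0$ and $d_0$ such that, for $d\ge d_0$, two absolutely continuous laws $F_+,F_-$ on $\mathbb R^d$ satisfy*
$$\sup_A|F_+(A)-F_-(A)|\ge1-\rho-\varepsilon,\qquad\|H(F_+)-H(F_-)\|\le e^{-cd}.$$
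*Consequently, $R(n,d)\ge(1-\rho-\varepsilon)/2-ne^{-cd}$ for $d\ge d_0$ and all $n$.*

*(ii) If $H$ is critical, then $\sup_dR(n,d)\ge cn^{-1/3}$.*

Together with Proposition 3.1(i) and Theorem 3.1, these bounds give the following classification.

**Corollary 4.1.** *Assume (A).*

*(i) $\sup_dR(n,d)=O(n^{-1/2})$ if and only if $H'$ has no zero in the closed unit disc.*

*(ii) For every link,*
$$\lim_{n\to\infty}\ \sup_d R(n,d)=\frac{1-\rho}2 .$$

*(iii) Let $0<\rho<1$, and let $n(\varepsilon,d)$ be the smallest $n$ with $R(n,d)\le\varepsilon$. If $\varepsilon>(1-\rho)/2$, then $n(\varepsilon,d)$ is bounded in $d$. If $0<\varepsilon<(1-\rho)/2$, then $e^{cd}\le n(\varepsilon,d)\le e^{Cd}$ for large $d$.*

For instance, let $N$ be uniform on $\{1,2\}$. On average, half of the observations are exact draws from $F$. Yet the probability of some event cannot be estimated within $0.24$ without exponentially many of them.

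## 5. Conclusion

The three questions of the introduction have been answered for a known count distribution with an exponential moment. On the real line, bias correction relies on $H'$ not vanishing on $[0,1]$. Correction at the parametric rate in all dimensions requires exactly the same property on the closed unit disc. Under this condition, weights on maxima of small groups of observations restore risk bounds of the form known for direct data. When $H'$ vanishes inside the disc, its smallest zero gives the exact limiting error.

Two finer quantities are not determined here: the rate in the critical case, and the base of the exponential in Corollary 4.1(iii). No attempt has been made to optimize the remainder constants or the exponent of the running time, which may be large.

## 6. Appendix

### 6.1. Proof of Proposition 3.1

We use a geometrically convergent Bernstein expansion, in the spirit of Nacu and Peres (2005).

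**Lemma 6.1.** *Let $\phi$ be holomorphic near $[0,1]$. There are $C_\phi>0$, $\theta<1$ and measures $m_K(z)$, for $K\ge0$ and $z\in(\mathbb R^d)^K$, such that $\|m_K(z)\|\le C_\phi^d\theta^K$ and the following holds. For every law $P$ on $\mathbb R^d$, the measure $\int m_K\,dP^{\otimes K}$ is a polynomial in $P$, and*
$$\phi(P):=\sum_{K\ge0}\int m_K\,dP^{\otimes K}$$
*has distribution function $\phi(P(x))$. The constants $C_\phi$ and $\theta$ depend only on $\phi$.*

*Proof.* Take a contour around $[0,1]$ in the domain of $\phi$. For $\zeta$ on the contour, let $v_\zeta$ be the nearest point of $[0,1]$, and put $a=t\,\overline{(\zeta-v_\zeta)}$ with $t>0$. By convexity, $\mathrm{Re}[a(\zeta-v)]\ge t|\zeta-v_\zeta|^2$ for $v\in[0,1]$. For small $t$, the numbers $a_0=1-a\zeta$ and $a_1=1-a(\zeta-1)$ therefore have modulus at most $\theta_0<1$, uniformly in $\zeta$. Moreover,
$$\frac1{\zeta-v}=a\sum_{K\ge0}\big(a_0(1-v)+a_1v\big)^K .$$
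Cauchy's formula gives
$$\phi(v)=\sum_{K\ge0}\sum_{k=0}^K\beta_{K,k}\binom Kkv^k(1-v)^{K-k},\qquad|\beta_{K,k}|\le C\theta_0^K .$$

The function $x\mapsto\beta_{K,\#\{i:z_i\le x\}}$ is a polynomial in the indicators $\mathbb 1\{z_i\le x\}$. It is thus the distribution function of a measure $m_K(z)$ carried by the maxima of subsets of $\{z_1,\dots,z_K\}$, the empty set included.

Each such maximum is a maximum of at most $d$ of the points. For any $u\in(0,1]$, the number of atoms is therefore at most
$$\sum_{i\le d}\binom Ki\le u^{-d}(1+u)^K .$$
By inclusion–exclusion, each atom has mass of modulus at most $2^dC\theta_0^K$. Choosing $u$ with $\theta=\theta_0(1+u)<1$ gives the norm bound. The other claims hold because $\#\{i:z_i\le x\}$ is binomial with parameters $K$ and $P(x)$. □

*Proof of (i).* By (A) and $p_1>0$, the function $\phi=H^{-1}$ extends holomorphically near $[0,1]$, and $F=\phi(G)$. The term $K=0$ is known. For $1\le K\le n$, estimate the $K$-th term by averaging $\mathrm{Re}\,m_K(\cdot)(A)$ over $\lfloor n/K\rfloor$ disjoint blocks of observations. Drop the other terms. The error in quadratic mean is at most
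$$C_\phi^d\Big(\sum_{K=1}^n\theta^K\sqrt{2K/n}+\sum_{K>n}\theta^K\Big)\le C^d/\sqrt n .\qquad\square$$

*Proof of (ii).* We have $\mathbb E\tilde F_n=B_n(G)$, where $B_n$ is the $n$-th Bernstein polynomial of $H^{-1}$. Write $B_n(H(z))-z=\sum_{k\ge1}c_kz^k$. The $c_k$ are absolutely summable and do not depend on $d$.

Under $F^k$, the average of the coordinates tends to $k/(k+1)$ in probability as $d\to\infty$. Hence the $F^k$ become mutually singular in the limit, and
$$\|\mathbb E\tilde F_n-F\|\longrightarrow\sum_k|c_k|\ge\max_{|z|\le1}|B_n(H(z))-z|\ge\frac\pi\lambda .$$
The last inequality follows from $H(i\pi/\lambda)=H(-i\pi/\lambda)$. The signed measure $\mathbb E\tilde F_n-F$ has total mass zero, so half of its norm is attained on some set. □

### 6.2. Proof of Lemma 3.1

Choose admissible radii $s<s_1<s_2<s_3$. There is $u_0>0$ such that $|H'(z+u)-H'(z)|\le|H'(z)|/2$ for $|z|\le s_3$ and $|u|\le u_0$. Put $\tau=\frac14u_0\min_{|z|\le s_3}|H'(z)|$.

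For $|z|<s_3$ and $|t|<2\tau$, Rouché's theorem shows that $H(z+u)-H(z)=t$ has exactly one solution with $|u|<u_0$. By the implicit function theorem, $z+u$ is holomorphic in $(z,t)$. Write it as $\sum_{k\ge0}\ell_k(z)t^k$. Its Taylor coefficients are real. For a power series $\ell=\sum a_iz^i$, put $|\ell|_*=\sum|a_i|s_2^i$. Then
$$B:=\sum_k|\ell_k|_*\tau^k<\infty,$$
and, as power series in $(z,u)$,
$$\sum_k\ell_k(z)\big(H(z+u)-H(z)\big)^k=z+u. \tag{7}$$

Choose $r_0<1$ such that $s+2r_0\le s_1$, $r_0\le\tau/4$ and $r_0H'(s_1)\le\tau/4$. The series $H(z+u)-H(z)$ has nonnegative coefficients, and its value at $(s+r_0,r_0)$ is at most $\tau/4$. By absolute convergence, we may substitute $z=X$ and $u=X^*-X$ in (7). This gives
$$X^*=\sum_k\ell_k(X)\big(H(X^*)-H(X)\big)^k .$$
Both $H(X^*)-H(X)$ and $\Gamma-H(X)$ have norm at most $\tau/2$. Since $k2^{1-k}\le1$,
$$\Big\|\sum_{k\le K}\ell_k(X)(\Gamma-H(X))^k-X^*\Big\|\le B2^{-K}+\frac B\tau\|\Gamma-H(X^*)\| . \tag{8}$$

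It remains to truncate in the first variable. Expand
$$\sum_{k\le K}\ell_k(z)(\gamma-H(z))^k=\sum_{i\ge0}\sum_{l\le K}a_{il}z^i\gamma^l .$$
With $g=H(s)+1\ge\|\Gamma\|$, we have $\sum|a_{il}|s_2^ig^l\le BC_2^K$, where $C_2=\max\{1,(g+H(s_2))/\tau\}$. Fix an integer $\nu$ with $(s_1/s_2)^\nu C_2\le1/2$, and let $P_K$ retain the terms with $i\le\nu K$.

As $\|X\|\le s_1$, the discarded terms contribute at most $B2^{-K}$, so (8) yields (3). The degree of $P_K$ is at most $(\nu+1)K$. Its coefficients have absolute sum at most $BC_2^K\max(1,s_2^{-\nu K})$, and its constant term is $\ell_0(0)=0$. □

### 6.3. Three auxiliary lemmas

For $j<J$, put $I_j=D_j\setminus(D_{j-1}\cup\{x_j\})$, and put $I_J=E\setminus D_{J-1}$. Let $\Omega$ be the event that $F(I_j)\le\eta$ for all $j$. It depends only on the first $n_1$ observations.

**Lemma 6.2.** *If $n_1\ge J$, then $\mathbb P(\Omega^c)\le J2^{-\sqrt n/J}$.*

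*Proof.* Use $0$ and $n_1+1$ as the extreme ranks. Successive ranks of cut points differ by at most $l=\lceil(n_1+1)/J\rceil\le2(n_1+1)/J$. The moment $\mathbb E[G(I_j)^l]$ is the probability that $l$ further observations all fall in $I_j$.

Break ties with independent uniform variables. The observations are then in uniformly random order, and a new point of $I_j$ lies between the two corresponding order statistics. Inserting the new points one at a time gives
$$\mathbb E[G(I_j)^l]\le\prod_{i=0}^{l-1}\frac{l+i}{n_1+1+i}\le(4/J)^l .$$
By Markov's inequality, $\mathbb P(G(I_j)>8/J)\le2^{-l}$. The claim follows because $G\ge p_1F$ as measures. □

Fix $0<r\le\min\{r_0,\eta/(2C_1)\}$ such that $|Q(v')-Q(v)|\le\eta$ whenever $v\in[0,1]$, $v'\in\mathbb C$ and $|v'-v|\le r$.

**Lemma 6.3.** *On $\Omega$, let $\Gamma\in\mathcal M$ satisfy $\|\Gamma-G\|\le r$. For every $1\le j\le J$ with $F(D_{j-1})\le s$,*
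$$\|X_{j-1}-F_{D_{j-1}}\|\le\eta,\qquad\|\Psi_j-F_{D_j}\|\le6\eta .$$

*Proof.* The first bound is trivial for $j=1$. Suppose that it holds for some $j$. If $j=J$, the second bound follows from $F(I_J)\le\eta$. If $j<J$, write
$$F_{D_j}=F_{D_{j-1}}+F|_{I_j}+a\,\delta_{x_j},\qquad a=F(\{x_j\}\setminus D_{j-1}).$$
Since $\{y:y\le x_j\}\subset D_j$, evaluating distribution functions at $x_j$ gives $|F(x_j)-X_{j-1}(x_j)-a|\le2\eta$. Also $|Q(\Gamma(x_j))-F(x_j)|\le2\eta$, because $F(x_j)=H^{-1}(G(x_j))$. The bracket in (4) is thus within $4\eta$ of $a$, and
$$\|\Psi_j-F_{D_j}\|\le\eta+\eta+4\eta .$$

Suppose further that $F(D_j)\le s$. By (2), $H(F_{D_j})=G_{D_j}$ in $\mathcal M_{D_j}$. Apply Lemma 3.1 in this algebra to $X^*=F_{D_j}$, $X=\Psi_j$ and $\Gamma_{D_j}$. It gives $\|X_j-F_{D_j}\|\le C_1(2^{-K_0}+r)\le\eta$, which completes the induction. □

The next lemma combines the decomposition of $U$-statistics originating in Hoeffding (1948) with Cauchy's inequality. Its bounds do not involve the size of the polynomial map.

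**Lemma 6.4.** *Let $\Theta$ be a polynomial map of order at most $\Delta$, with $\|\Theta(\Gamma)\|\le B$ for all complex $\Gamma$ such that $\|\Gamma-G\|\le r$. Let $L_1$ be its derivative at $G$, and let $\hat\Theta$ be its unbiased estimator from Step 3. If $8e^2\Delta\le r^2n_2$, then, for $\psi$ as in Theorem 3.1,*
$$\mathbb E\|\langle\hat\Theta-\Theta(G),\psi\rangle\|^2\le\frac{CB^2}{r^2n_2},\qquad
\mathbb E\|\langle\hat\Theta-\Theta(G)-L_1(\hat G-G),\psi\rangle\|^2\le\frac{CB^2}{r^4n_2^2},$$
*where $C$ is a numerical constant and $\psi$ is extended by zero outside $\mathbb R^d$.*

*Proof.* Write $\Theta(G+\xi)=\Theta(G)+\sum_{j=1}^\Delta L_j(\xi,\dots,\xi)$, with $L_j$ symmetric and $j$-linear. Put $\xi_i=\delta_{Z_i}-G$. Substituting $\delta_{Z_i}=G+\xi_i$ in each monomial and expanding gives
$$\hat\Theta-\Theta(G)=\sum_{j=1}^\Delta\binom{n_2}j^{-1}\sum_{i_1<\dots<i_j}L_j(\xi_{i_1},\dots,\xi_{i_j}). \tag{9}$$
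Each summand is centred in each of its arguments. After pairing with $\psi$, distinct summands are therefore orthogonal.

The measure $j!\,L_j(\xi_{i_1},\dots,\xi_{i_j})$ is the coefficient of $t_1\cdots t_j$ in $\Theta(G+\sum_lt_l\xi_{i_l})$. As $\|\xi_i\|\le2$, Cauchy's inequality on $|t_l|=r/(2j)$ gives
$$\|L_j(\xi_{i_1},\dots,\xi_{i_j})\|\le\frac{B(2j/r)^j}{j!}\le B(2e/r)^j .$$
Put $v=4e^2/(r^2n_2)$. Since $\binom{n_2}j\ge(n_2/j)^j$, the $j$-th term of (9) contributes at most $B^2(vj)^j$ to the second moment. By assumption $vj\le1/2$ for $j\le\Delta$. Hence
$$\sum_{j=1}^\Delta(vj)^j\le v\sum_{j\ge1}j2^{1-j},\qquad\sum_{j=2}^\Delta(vj)^j\le v^2\sum_{j\ge2}j^22^{2-j}.$$
The term $j=1$ of (9) is $L_1(\hat G-G)$, and both bounds follow. □

### 6.4. Proof of Theorem 3.1

It suffices to consider large $n$. Condition on the first $n_1$ observations, and suppose that $\Omega$ holds. Since $s>1$, Lemma 6.3 applies with $j=J$. Thus
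$$\|\Psi_J(\Gamma)-F\|\le6\eta\quad\text{whenever }\|\Gamma-G\|\le r. \tag{10}$$
By (3), $\|\Phi(\Gamma)\|\le1+C_1(1+r)$ on this ball. The order of $\Phi$ is $O(\log n)$, so Lemma 6.4 gives
$$\mathbb E\|\langle\hat\Phi-\Phi(G)-L_1(\hat G-G),\psi\rangle\|^2\le C/n^2, \tag{11}$$
where $L_1$ is the derivative of $\Phi$ at $G$.

We next identify $\Phi(G)$ and $L_1$. Let $u\in\mathcal M$ satisfy $\|u\|\le r':=\min\{\eta,s-1,r/H'(s)\}$. Then $\Gamma=H(F+u)$ satisfies $\|\Gamma-G\|\le r$. By (10), $\|\Psi_J(\Gamma)-(F+u)\|\le7\eta\le r_0$. Lemma 3.1, with $X^*=F+u$, yields
$$\|\Phi(H(F+u))-F-u\|\le C_12^{-K}\le C_1/n .$$
Taking $u=0$ gives $\|\Phi(G)-F\|\le C_1/n$. Cauchy's inequality along complex lines gives
$$\|L_1(H'(F)\cdot u)-u\|\le\frac{C_1\|u\|}{r'n}\qquad\text{for all }u\in\mathcal M .$$
Now $H'(F)\cdot w_F$ is the unit and $\|w_F\|\le\kappa$. Taking $u=(\hat G-G)\cdot w_F$, we get
$$\|L_1(\hat G-G)-(\hat G-G)\cdot w_F\|\le C/n .$$
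With (11), this proves (5) for $\hat\Phi$ on $\Omega$.

On $\Omega^c$, use $\|\hat\Phi\|\le S\le n^C$ and Lemma 6.2. The contribution is $O(n^{-2})$. Given the data, $\langle\hat F_n,\psi\rangle$ has mean $\langle\hat\Phi,\psi\rangle$ and variance at most $S^2/\lceil n^2S^2\rceil\le n^{-2}$. This proves (5).

Finally, $\langle(\hat G-G)\cdot w_F,\psi\rangle$ is a centred average of $n_2$ independent copies of $\int\psi(Z\vee y)\,w_F(dy)$. This vector has norm at most $\kappa$. Since $n_2^{-1/2}=n^{-1/2}+O(1/n)$, (6) follows. □

### 6.5. Proof of Corollary 3.1

For (i), apply (6), after normalization, to $\psi(y)=\mathcal K_h(\cdot-y)\in\mathbb L^2$. Its squared norm is $\|\mathcal K\|_2^2/(h_1\cdots h_d)$. For (ii), take $\psi(y)=\sum_j\varphi_j(y)\varphi_j$ and use Pythagoras' theorem.

For (iii), let $\mathcal A$ consist of the sets $\{g_i>g_j\}$, and put $k=\lceil8\log(M^2/\delta)\rceil$. If $n<3k$, the claim is trivial. Otherwise, form $k$ disjoint groups of $\lfloor n/k\rfloor$ observations, and let $T_A$ be a median of the $k$ resulting estimates of $F(A)$.

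By (6), each estimate is within $C\sqrt{k/n}$ of $F(A)$ with probability at least $3/4$. Hoeffding's inequality and a union bound give
$$\epsilon:=\max_{A\in\mathcal A}|T_A-F(A)|\le C\sqrt{k/n}$$
with probability at least $1-M^2e^{-k/8}\ge1-\delta$.

Let $\hat\imath$ minimize $e_i=\max_{A\in\mathcal A}|\int_Ag_i-T_A|$. For every $i$,
$$\|g_{\hat\imath}-g_i\|_1\le2(e_{\hat\imath}+e_i)\le4e_i\le2\|g_i-f\|_1+4\epsilon .$$
The triangle inequality concludes. □

### 6.6. Proof of Theorem 4.1

If $\rho\le\varepsilon$, take $T=1/2$. Otherwise, use Section 3.2 with $s=\rho-\varepsilon$ and $\eta=\min\{r_0/7,\varepsilon/35\}$. We may assume that $n$ is large.

Let $\hat\Psi_j$ be the unbiased estimator of $\Psi_j(G)$. Let $\hat\jmath$ be the first $j$ with $\hat\Psi_j(E)>s-7\eta$, or $J$ if there is none. Define $T$ as the projection on $[0,1]$ of
$$\hat\Psi_{\hat\jmath}(A)+\tfrac12\big(1-\hat\Psi_{\hat\jmath}(E)\big).$$

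The maps $\Psi_j$ have bounded order and size, so Lemma 6.4 applies to them with $B\le C$. By Lemma 6.2 and Chebyshev's inequality, the following event has probability at least $1-C/n$: $\Omega$ holds, and all the numbers $\hat\Psi_j(A)$ and $\hat\Psi_j(E)$ are within $\eta$ of their conditional means.

On this event, Lemma 6.3 shows that $F(D_{j-1})\le s$ implies
$$|\hat\Psi_j(A)-F(A\cap D_j)|\le7\eta,\qquad|\hat\Psi_j(E)-F(D_j)|\le7\eta . \tag{12}$$
If also $j<\hat\jmath$, the second bound gives $F(D_j)\le s$. By induction from $F(D_0)=0$, (12) holds at $j=\hat\jmath$.

Put $D=D_{\hat\jmath}$. Either $D=E$ or the stopping condition holds, so $F(D)\ge s-14\eta$. Since $0\le F(A\setminus D)\le1-F(D)$,
$$|T-F(A)|\le7\eta+\frac{7\eta}2+\frac{1-s+14\eta}2\le\frac{1-\rho}2+\varepsilon .$$
Off this event, the error is at most one. □

### 6.7. Proof of Theorem 4.2

Split the coordinates into two blocks of sizes $m=\lfloor d/2\rfloor$ and $d-m$. Products of measures factorize over the blocks. The first block will carry a direction in which the derivative of $F\mapsto H(F)$ almost vanishes. The second will suppress the nonlinear terms. Suppose first that $\rho>0$, and let $z_0$ be a zero of $H'$ with $|z_0|=\rho$.

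*The first block.* Let $U$ be the law of $\xi+e_I$, where $\xi$ is uniform on $[0,1]^m$ and $e_I$ is an independent, uniformly chosen basis vector. For $t\in(0,1)$, the function $\phi(v)=1/H'(tv)$ is holomorphic near $[0,1]$. Using Lemma 6.1, set
$$\sigma_0=U\cdot\phi(U),\qquad L=\|\sigma_0\|,\qquad\sigma=\sigma_0/L .$$
The measure $\sigma_0$ is real. It is a norm limit of linear combinations of the $U^k$, $k\ge1$. These are absolutely continuous and carried by $[0,2]^m$, hence so is $\sigma_0$. Comparing distribution functions gives
$$\sigma\cdot H'(tU)=U/L. \tag{13}$$

To bound $L$ from below, write $H'(z)=(z-z_0)q(z)$. By (A), the Taylor coefficients of $q$ are absolutely summable. Put $\zeta=z_0/t$. It lies outside $[0,1]$, because $H'>0$ on that interval. With $\phi_1(v)=v/(v-\zeta)$, we have $\phi_1(U)=t\,q(tU)\cdot\sigma_0$. Hence $\|\phi_1(U)\|\le CL$, with $C$ independent of $t$.

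For $B\subset\{1,\dots,m\}$, let $\mathcal C_B$ be the set of points of $[0,2]^m$ whose coordinates exceed $1$ exactly on $B$. The measure $\phi_1(U)$ gives mass $\phi_1(|B|/m)$ to $\bigcup_{B'\subset B}\mathcal C_{B'}$. By Möbius inversion, if $|B|=k\ge1$, its mass on $\mathcal C_B$ is the $k$-th forward difference of $\phi_1$ at $0$ with step $1/m$. As $\phi_1(v)=1+\zeta/(v-\zeta)$, this difference has modulus
$$\frac{k!\,m^{-k}}{\prod_{j=1}^k|j/m-\zeta|}.$$
Summing over $B$ gives
$$L\ge c\sum_{k=1}^m\ \prod_{j=1}^k\frac{1-j/m}{|\zeta|+j/m}, \tag{14}$$
with $c$ independent of $t$.

*The second block.* Let $V_0$ and $V$ be the uniform laws on $[-1,0]^{d-m}$ and $[0,1]^{d-m}$. Let $\omega$ have density $\prod_i\mathrm{sign}(1/2-x_i)$ with respect to $V$. Then $\omega$ has total mass zero, $|\omega|=V$ and $V_0\cdot\omega=\omega$.

In one coordinate, the distribution function of $\omega$ on $[0,1]$ is $\min(x,1-x)$. Both $x\min(x,1-x)$ and $\min(x,1-x)^2$ have total variation $1/2$. Hence
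$$\|V\cdot\omega\|=\|\omega\cdot\omega\|=2^{-(d-m)}\le2^{-m}. \tag{15}$$

*The two hypotheses.* The measures $S_\pm=|\sigma|\otimes V\pm\sigma\otimes\omega$ are mutually singular probability laws. For $\alpha>0$ and $\beta\ge0$ with $t+\alpha+\beta=1$, define
$$F_\pm=t\,U\otimes V_0+\beta\,U\otimes V+\alpha S_\pm,\qquad G_\pm=H(F_\pm).$$
The laws $F_\pm$ are absolutely continuous, and some Borel set $A$ satisfies $F_+(A)-F_-(A)=\alpha$. Moreover,
$$G_+-G_-=2\alpha\,(\sigma\otimes\omega)\cdot\sum_{k\ge1}p_k\sum_{i=0}^{k-1}F_+^i\cdot F_-^{k-1-i}.$$
Put $F_0=t\,U\otimes V_0$. By (15),
$$\|(\sigma\otimes\omega)\cdot(F_\pm-F_0)\|\le(\beta+2\alpha)2^{-m}\le2^{1-m}.$$
In each product, replace the $k-1$ factors $F_\pm$ by $F_0$, one at a time. All these factors have norm at most one. Since $(\sigma\otimes\omega)\cdot H'(F_0)=(\sigma\cdot H'(tU))\otimes\omega$, identity (13) gives
$$\Big\|G_+-G_--\frac{2\alpha}L\,U\otimes\omega\Big\|\le4H''(1)\,2^{-m}. \tag{16}$$
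For any estimator $T$, we have $|T-F_+(A)|+|T-F_-(A)|\ge\alpha$. Integrating against the minimum of the two sample laws gives Le Cam's bound
$$R(n,d)\ge\frac\alpha2\Big(1-\frac12\|G_+^{\otimes n}-G_-^{\otimes n}\|\Big). \tag{17}$$

*Proof of (i).* We may assume that $\varepsilon<1-\rho$. Take $t=\rho+\varepsilon$, $\beta=0$ and $\alpha=1-t$. Then $|\zeta|<1$. In (14), keep only the term $k=\lfloor(1-|\zeta|)m/4\rfloor$. Each of its factors is at least
$$\frac{3+|\zeta|}{1+3|\zeta|}>1 .$$
Thus $L$ grows exponentially in $d$, and (16) gives $\|G_+-G_-\|\le e^{-cd}$ for large $d$.

If $\rho=0$, take $t=\beta=0$, $\alpha=1$ and $\sigma=U$. Then $H'(F_0)=0$, and the computation leading to (16) gives $\|G_+-G_-\|\le4H''(1)2^{-m}$.

In both cases, the risk bound follows from (17) and $\|G_+^{\otimes n}-G_-^{\otimes n}\|\le n\|G_+-G_-\|$.

*Proof of (ii).* Take $\alpha=\beta=c_0n^{-1/3}$, with $c_0\le1/4$ to be chosen, and $t=1-2\alpha$. Now $|\zeta|=1/t$. By Fatou's lemma, the sum in (14) has lower limit at least $\sum_{k\ge1}t^k\ge1/(4\alpha)$ as $d\to\infty$. Hence $L\ge c/\alpha$ for large $d$, with $c$ independent of $c_0$ and $n$.

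Put $G'=G_-+(2\alpha/L)\,U\otimes\omega$. We have $G_-\ge p_1\alpha\,U\otimes V$ as measures. If $c_0$ is small, then $2/L\le p_1$, so $G'$ is a probability law and
$$\chi^2(G',G_-)\le\frac{(2\alpha/L)^2}{p_1\alpha}\le C\alpha^3=\frac{Cc_0^3}n .$$
Decreasing $c_0$ if necessary, we obtain
$$\|G'^{\otimes n}-G_-^{\otimes n}\|^2\le\big(1+\chi^2(G',G_-)\big)^n-1\le\frac14 .$$
By (16), $\|G_+^{\otimes n}-G'^{\otimes n}\|\le1/2$ for large $d$. Then (17) gives $R(n,d)\ge\alpha/4=c_0n^{-1/3}/4$. □
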